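# A short proof of a corrected stability theorem for finite-dimensional control of linear discrete-time fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Alessandretti, Pequito, Pappas, and Aguiar on the control of linear discrete-time fractional-order systems, after two necessary corrections. The theorem concerns a linear feedback that stabilizes a truncated model. Under a small-gain condition on the discarded coefficients, this feedback drives the full system, from any initial state with zero past, to an ultimate bound proportional to the disturbance bound. The printed statement is false: it underestimates both the fractional coefficients and the disturbance gain, as scalar counterexamples show. We prove the corrected statement for the same systems, controllers, and Lyapunov constants. The proof is one induction, which bounds the response from rest. Convergence needs no second estimate, because the initial state acts as a pulse in the channel of the truncation error. Tracking bounds follow from the same inequality.

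## 1 Introduction

A fractional-order difference weights the entire past of a signal. A discrete-time fractional-order system (FOS) therefore has infinite memory, whereas a practical controller stores finitely many samples. This paper concerns the proof that a controller designed for a truncated model also works for the full system.

The use of truncated models goes back to [9]. The work [10] treats the truncation error as a bounded disturbance and obtains asymptotic stability of a predictive controller under a contraction condition. Building on it, the work [1], which is the closest to ours, states a global guarantee for linear feedback in the presence of disturbances (Theorem 5 of the arXiv version, to which all our comments refer). Its proof has three stages. It derives a transient estimate from the input-to-state stability theory of [8], shows that the trajectories are bounded, and then constructs an infinite sequence of ultimate bounds. Each of these bounds needs a new memory cutoff, waiting time, and comparison function.

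General theory offers two other routes. Small-gain arguments in the style of [7] combine a transient estimate, a boundedness step, and a separate limiting step. Alternatively, the closed loop is a Volterra difference equation, which can be studied through its resolvent [5]. Summability of the resolvent then follows from a spectral condition and Wiener's lemma [6], and the disturbance gain remains to be estimated.

In this work, we show that the gain estimate alone is enough. We prove by induction that the closed loop, started from rest, remains in an ellipsoid. The initial state enters through the same matrix as the forcing, so the free response is an impulse response, and the gain estimate forces it to be summable. No transient estimate, splitting of the memory, iteration of bounds, or external stability theorem is used.

The ingredients are classical, and the contribution is the reduction of the theorem to them. Invariant ellipsoids are a standard way to bound peak-to-peak gains [2], induction over the whole past is a Razumikhin-type argument, and our completion of squares is the one in [1]. Summability is obtained by the textbook test for bounded-input bounded-output stability [4]. Deducing stability from bounded forced responses is known as the Bohl–Perron principle (see [3] for infinite delay).

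The theorem of [1] cannot be proved verbatim, for two reasons.

1. Its constants rest on the inequality $|\binom aj|\le a^j/j!$, which fails for non-integer orders. For $a=0.1$ and $j=2$, the two sides are $0.045$ and $0.005$. As a result, the printed hypothesis admits systems that no controller stabilizes. We allow any valid bound on the coefficient tails, including the exact tails used in [10].
2. Its gain comes from evaluating $\sum_{j\ge0}\kappa^j$ as $\kappa/(1-\kappa)$, and it can be too small. We obtain the factor $1/(1-\kappa)$ at the infimum of the allowed values of $\kappa$. We also recover the printed gain on an explicit range of $\kappa$.

No other restriction is added.

Section 2 describes the model and the objectives, Section 3 states the results, and Section 4 shows that both corrections are needed. The proofs are in the Appendix.

**Notation:** We write $\mathbb N=\{0,1,\dots\}$. Vectors carry the Euclidean norm, matrices carry the induced norm, and $\|f\|_\infty=\sup_k\|f(k)\|$. The relation $M\succ0$ means that $M$ is symmetric and positive definite. A function is of class $\mathcal K$ if it is continuous, strictly increasing, and zero at zero.

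## 2 Control problem formulation

We recall the setting of [1].

### 2.1 Discrete-time fractional-order systems

The Grünwald–Letnikov difference of order $a\ge0$ is
$$
\Delta^az(k)=\sum_{j\ge0}c_j^a\,z(k-j),\qquad c_j^a=(-1)^j\binom aj .
$$
We measure its coefficients by
$$
\sigma_a=\sum_{j\ge0}|c_j^a|,\qquad \tau_a(v)=\sum_{j>v}|c_j^a| .
$$
These sums are finite and easy to compute. Appendix B verifies that
$$
\sigma_a\le 2e^a\quad(a\ge0),\qquad \tau_a(v)=\prod_{i=1}^v\Big|1-\frac ai\Big|\quad(a>0,\ v\ge\lfloor a\rfloor).\tag{1}
$$

The plant is
$$
\sum_{i=1}^lA_i\Delta^{a_i}x(k+1)=\sum_{i=1}^qB_i\Delta^{b_i}u(k)+\sum_{i=1}^sG_i\Delta^{g_i}w(k),\qquad k\in\mathbb N,\tag{2}
$$
with orders $a_i,b_i,g_i\ge0$, state $x(k)\in\mathbb R^n$, input $u(k)\in\mathbb R^m$, and disturbance $w(k)\in\mathbb R^p$. The disturbance satisfies $\|w\|_\infty\le b_w$ for some $b_w>0$. The initial state $x(0)=x_0$ is arbitrary, and all signals vanish at negative times.

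### 2.2 Control objectives

A controller is *finite-dimensional* if it computes $u(k)$ from a window of states and inputs of fixed length.

**Problem 1 (Convergence).** Find a finite-dimensional controller for which every trajectory of (2) is bounded and obeys
$$
\|x(k)\|\le\beta(\|x_0\|,k)+\gamma(b_w),\qquad k\in\mathbb N,
$$
where $\beta(y,t)\to0$ as $t\to\infty$ and $\gamma$ is of class $\mathcal K$.

**Problem 2 (Tracking).** Given a reference $(x_r,u_r)$, obtain the same estimate for the error $e=x-x_r$, up to an additive constant $d\ge0$.

## 3 Main contribution

We first separate the recent past from the remote past, as in [1,10].

**Assumption 1.** The matrix $\hat A_0=\sum_{i=1}^lA_i$ is nonsingular.

Solving (2) for the newest state gives
$$
x(k+1)=\sum_{j\ge1}\check A_jx(k-j+1)+\sum_{j\ge0}\check B_ju(k-j)+f_w(k),
$$
where
$$
\check A_j=-\sum_{i=1}^l\hat A_0^{-1}A_ic_j^{a_i},\qquad
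\check B_j=\sum_{i=1}^q\hat A_0^{-1}B_ic_j^{b_i},\qquad
f_w(k)=\sum_{i=1}^s\hat A_0^{-1}G_i\Delta^{g_i}w(k).
$$
Fix an integer $v\ge1$, let $N=v(n+m)$, and set
$$
\tilde x(k)=[x^\top(k),\dots,x^\top(k-v+1),u^\top(k-1),\dots,u^\top(k-v)]^\top\in\mathbb R^N .
$$
With $\tilde G_v=[I_n,0,\dots,0]^\top$, the plant becomes
$$
\begin{aligned}
\tilde x(k+1)&=\tilde A_v\tilde x(k)+\tilde B_vu(k)+\tilde G_vr(k),\qquad \tilde x(0)=\tilde G_vx_0,\\
r(k)&=\sum_{j>v}\big(\check A_jx(k-j+1)+\check B_ju(k-j)\big)+f_w(k).
\end{aligned}\tag{3}
$$
The first block row of $[\tilde A_v\mid\tilde B_v]$ is $[\check A_1,\dots,\check A_v,\check B_1,\dots,\check B_v\mid\check B_0]$. The other rows shift the stored samples and insert $u(k)$.

**Definition 1 ($v$-approximation).** The $v$-approximation of (2) is the first equation of (3) with the term $\tilde G_vr(k)$ deleted.

**Assumption 2 ($v$-stabilizability).** For some $K_v$, the matrix $A_K=\tilde A_v+\tilde B_vK_v$ has spectral radius less than one.

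For any such $K_v$ and any $Q\succ0$, the matrix $P=\sum_{j\ge0}(A_K^\top)^jQA_K^j\succ0$ solves
$$
A_K^\top PA_K-P+Q=0.\tag{4}
$$
Choose any $\theta,\hat\theta,c_\rho\in(0,1)$ and define, exactly as in [1],
$$
c_2=\lambda_{\max}(\tilde G_v^\top P\tilde G_v)+\frac{\|\tilde G_v^\top PA_K\|^2}{\theta\lambda_{\min}(Q)},\qquad
\hat c_4=\min\Big\{\frac{(1-\theta)\lambda_{\min}(Q)}{\lambda_{\max}(P)},\hat\theta\Big\},\qquad
c_\Psi=\sqrt{\frac{c_2}{\hat c_4c_\rho\lambda_{\min}(P)}} .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K_v$, $P\succ0$, and $Q\succ0$ satisfy (4). Take any numbers*
$$
\phi_a(v)\ge\tau_a(v),\qquad a\in\{a_1,\dots,a_l,b_1,\dots,b_q\},\tag{5}
$$
*and set*
$$
\Psi(v)=\sum_{i=1}^l\|\hat A_0^{-1}A_i\|\phi_{a_i}(v)+\sum_{i=1}^q\|\hat A_0^{-1}B_iK_v\|\phi_{b_i}(v).
$$
*If*
$$
\epsilon:=c_\Psi\Psi(v)<1,\tag{6}
$$
*then the controller $u(k)=K_v\tilde x(k)$ solves Problem 1 with $\gamma(b_w)=c_\gamma b_w$, where*
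$$
c_\gamma=L\sum_{i=1}^s\|\hat A_0^{-1}G_i\|\sigma_{g_i},\qquad L=\frac{c_\Psi}{1-\epsilon}.
$$
*More precisely, there is a sequence $\rho(k)\ge0$, independent of $x_0$ and $w$, such that*
$$
\|x(k)\|\le\|\tilde x(k)\|\le\rho(k)\|x_0\|+c_\gamma b_w,\qquad \sum_{k\ge0}\rho(k)\le NL.\tag{7}
$$

If every $G_i$ vanishes, then $c_\gamma=0$ and any class-$\mathcal K$ function serves as $\gamma$.

The statement printed in [1] uses, in place of $\phi_a(v)$ and $c_\gamma$,
$$
\phi_a^{\exp}(v)=\sum_{j>v}\frac{a^j}{j!},\qquad
c_\gamma^{\exp}(\kappa)=c_\Psi\frac{\kappa}{1-\kappa}\sum_{i=1}^s\|\hat A_0^{-1}G_i\|e^{g_i},\quad\kappa\in(\epsilon,1).
$$
Theorem 1 allows $\phi=\phi^{\exp}$ whenever this really bounds the tails, as it does for integer orders. Once its coefficient bounds and geometric series are corrected, the gain in [1] becomes $c_\gamma(1-\epsilon)/(1-\kappa)$. This is at least $c_\gamma$, so Theorem 1 contains the corrected statement for every $\kappa\in(\epsilon,1)$. It also shows that the transient is summable.

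The printed gain itself remains valid on part of its range.

**Corollary 1 (The printed gain).** *Under the hypotheses of Theorem 1, one may replace $c_\gamma$ by $c_\gamma^{\exp}(\kappa)$ for every $\kappa\in[\frac2{3-\epsilon},1)$. If the orders $g_i$ are integers, one may do so for every $\kappa\in[\frac1{2-\epsilon},1)$.*

Both intervals are nonempty and lie in $(\epsilon,1)$. The two tracking results of [1] take the following form.

**Corollary 2 (Tracking).** *Assume the hypotheses of Theorem 1. Let $(x_r,u_r)$ vanish at negative times, let $\tilde x_r$ be its augmented state, and apply $u=u_r+K_v(\tilde x-\tilde x_r)$. Then*
$$
\|e(k)\|\le\rho(k)\|e(0)\|+c_\gamma b_w+d
$$
*in each of the following cases.*

*(i) The reference solves (2) with $w=0$, and $d=0$.*

*(ii) The pair $(\tilde x_r,u_r)$ is a bounded solution of the $v$-approximation, and*
$$
d=L\Big(\|x_r\|_\infty\sum_{i=1}^l\|\hat A_0^{-1}A_i\|\tau_{a_i}(v)+\|u_r\|_\infty\sum_{i=1}^q\|\hat A_0^{-1}B_i\|\tau_{b_i}(v)\Big).
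$$

## 4 Numerical examples

The first two examples are scalar, with $0<a<1$, $K_v=0$, $Q=I$, $x_0=0$, and $w(k)=b_w$ for $k\ge0$. Their closed loops have the form
$$
x(k+1)=\sum_{j\ge1}h_jx(k+1-j)+b_w,\qquad h_j\ge0,\qquad H:=\sum_{j\ge1}h_j .
$$
By induction, $x(k)$ is nondecreasing, and it is at most $b_w/(1-H)$ when $H<1$. A finite limit must satisfy $x_\infty=Hx_\infty+b_w$. Hence
$$
x(k)\to\frac{b_w}{1-H}\ \text{ if }H<1,\qquad x(k)\to\infty\ \text{ if }H\ge1.\tag{8}
$$

**The printed hypothesis is insufficient.** Consider
$$
2\Delta^ax(k+1)-x(k+1)=B_1u(k)+w(k).
$$
Here $\hat A_0=1$, $h_j=2|c_j^a|$, and $H=2\tau_a(0)=2$, so the state diverges. Take $a=0.1$, $v=1$, and $\theta=\hat\theta=c_\rho=\frac12$. Then
$$
A_K=\operatorname{diag}(\tfrac15,0),\quad P=\operatorname{diag}(\tfrac{25}{24},1),\quad c_2=\tfrac{325}{288},\quad\hat c_4=\tfrac{12}{25},\quad c_\Psi<2.2 .
$$
Using $\phi^{\exp}$ gives $\Psi(1)=2(e^{0.1}-1.1)<0.011$, so $c_\Psi\Psi(1)<0.025$. All the hypotheses of [1, Theorem 5] hold, for any $B_1$. For $B_1=0$, no controller at all can prevent the divergence.

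The same failure occurs for each fixed $v$. As $a\to0$, the matrix $\tilde A_v$ tends to a nilpotent shift. Thus Assumption 2 holds for small $a$ and $c_\Psi$ stays bounded, while $\phi_a^{\exp}(v)\to0$.

**The printed gain can be too small.** For $\mu\ge0$, consider
$$
\big(\mu\Delta^a-\mu a\Delta^1+(1-\mu+\mu a)\Delta^0\big)x(k+1)=w(k),
$$
with $v=1$ and $\phi=\tau$. Now $\hat A_0=1$, $h_1=0$, and $h_j=\mu|c_j^a|$ for $j\ge2$. It follows that
$$
A_K=0,\qquad P=I,\qquad \Psi(1)=H=\mu(1-a),\qquad c_\Psi=\big(c_\rho\min\{1-\theta,\hat\theta\}\big)^{-1/2}.
$$
For $\mu=0$, the plant is $x(k+1)=w(k)$, and both versions of the hypothesis hold with $\epsilon=0$. The true gain is $1$, yet $c_\gamma^{\exp}(\kappa)\to0$ as $\kappa\to0$.

This family also shows that Theorem 1 is sharp in the worst case. The constant $c_\Psi$ can take any value above $1$. Fix $\epsilon\in[0,1)$ and choose $\mu$ so that $H=\epsilon/c_\Psi$. As $c_\Psi\downarrow1$, both $c_\gamma$ and the true gain in (8) tend to $1/(1-\epsilon)$, whereas $c_\gamma^{\exp}(\kappa)\to\kappa/(1-\kappa)$. Hence $c_\gamma$ cannot be reduced by a universal factor, and the endpoint $1/(2-\epsilon)$ in Corollary 1 cannot be lowered. If instead $\epsilon>1$, then $H>1$ for $c_\Psi$ close to $1$, so the threshold in (6) cannot be raised.

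**The example of [1].** That example has $a=1.7$ and a coefficient matrix of norm approximately $1.618$. At $v=8$, formula (1) gives $\tau_{1.7}(8)\approx0.00738$. Thus $\Psi(8)\approx0.0119$, in place of the reported $6.3\cdot10^{-4}$. With the reported $c_\Psi\approx647$, condition (6) fails. These constants therefore do not certify that design, although this does not imply that it is unstable.

## 5 Conclusions

With its tail bound and gain corrected, the main theorem of [1] follows from one invariant ellipsoid and superposition. The same argument gives a summable transient and the tracking bounds. Condition (6) remains a hypothesis to be checked: since $c_\Psi$ depends on $v$, we do not claim that it holds for all large $v$.

## A Appendix

Throughout, the hypotheses of Theorem 1 are in force and $G=\tilde G_v$. Substitute $u=K_v\tilde x$ and $x=G^\top\tilde x$ in (3), and replace $f_w$ by an arbitrary forcing $f:\mathbb N\to\mathbb R^n$. This gives the linear time-invariant recursion
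$$
\begin{aligned}
\tilde x(k+1)&=A_K\tilde x(k)+Gr(k),\qquad \tilde x(0)=Gx_0,\qquad \tilde x(k)=0\ \ (k<0),\\
r(k)&=\sum_{j>v}\big(\check A_jG^\top\tilde x(k-j+1)+\check B_jK_v\tilde x(k-j)\big)+f(k).
\end{aligned}\tag{A.1}
$$
The triangle inequality and (5) yield
$$
\|r(k)\|\le\Psi(v)\max_{j\le k}\|\tilde x(j)\|+\|f(k)\|.\tag{A.2}
$$

**Lemma 1.** *If $x_0=0$ and $\|f\|_\infty\le1$, then the solution of (A.1) satisfies $\|\tilde x\|_\infty\le L$.*

**Proof.** Let $V(z)=z^\top Pz/\lambda_{\min}(P)$, so that $V(z)\ge\|z\|^2$. For all $z$ and $r$, Young's inequality gives
$$
2r^\top G^\top PA_Kz\le\theta\lambda_{\min}(Q)\|z\|^2+\frac{\|G^\top PA_K\|^2}{\theta\lambda_{\min}(Q)}\|r\|^2 .
$$
Expanding $V(A_Kz+Gr)$, using (4), and then using the definitions of $\hat c_4$ and $c_\Psi$, we obtain
$$
\begin{aligned}
V(A_Kz+Gr)&\le V(z)-\frac{(1-\theta)\lambda_{\min}(Q)}{\lambda_{\min}(P)}\|z\|^2+\frac{c_2}{\lambda_{\min}(P)}\|r\|^2\\
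&\le(1-\hat c_4)V(z)+\hat c_4\,(c_\Psi\|r\|)^2 .
\end{aligned}\tag{A.3}
$$
Suppose that $V(\tilde x(j))\le L^2$ for all $j\le k$, which is true for $k=0$. By (A.2),
$$
c_\Psi\|r(k)\|\le\epsilon L+c_\Psi=L .
$$
Since $0<\hat c_4<1$, inequality (A.3) gives $V(\tilde x(k+1))\le L^2$. This completes the induction. ∎

### A.1 Proof of Theorem 1

Write the solution of (A.1) for $f=0$ as $R(k)x_0$, with $R(k)\in\mathbb R^{N\times n}$. Starting from rest, a single pulse $f(j)=\xi$ leaves the state at zero up to time $j$ and produces $\tilde x(j+1)=G\xi$. This is the initial condition $x_0=\xi$, delayed by $j+1$ steps. By superposition,
$$
\tilde x(k)=R(k)x_0+\sum_{j=0}^{k-1}R(j)f(k-1-j).\tag{A.4}
$$
Set $\rho(k)=\|R(k)\|$. The sum in (A.4) is the response from rest, so Lemma 1 and scaling give
$$
\|\tilde x(k)\|\le\rho(k)\|x_0\|+L\|f\|_\infty.\tag{A.5}
$$

To see that $\rho$ is summable, fix $k$ and $i$, and let $R_i(j)$ be the $i$th row of $R(j)$. Take $x_0=0$ and
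$$
f(k-1-j)=R_i(j)^\top/\|R_i(j)\|,\qquad 0\le j<k,
$$
with $f=0$ where the row vanishes and at all other times. By (A.4), the $i$th entry of $\tilde x(k)$ is $\sum_{j<k}\|R_i(j)\|$. By Lemma 1, it is at most $L$. Since $k$ is arbitrary and $\|R(j)\|\le\sum_{i=1}^N\|R_i(j)\|$, we get $\sum_j\rho(j)\le NL$.

Finally, $L\|f_w\|_\infty\le c_\gamma b_w$ by the definitions of $f_w$ and $\sigma_{g_i}$. Thus (A.5) with $f=f_w$ gives (7). A summable sequence is bounded and tends to zero, so Problem 1 is solved with $\beta(y,t)=y\sup_{k\ge t}\rho(k)$. ∎

### A.2 Proof of Corollary 1

If $\kappa\ge2/(3-\epsilon)$, then $\kappa/(1-\kappa)\ge2/(1-\epsilon)$. Together with $\sigma_g\le2e^g$, this gives $c_\gamma^{\exp}(\kappa)\ge c_\gamma$. For an integer $g$, we have $|c_j^g|\le g^j/j!$ and hence $\sigma_g\le e^g$. It then suffices that $\kappa/(1-\kappa)\ge1/(1-\epsilon)$, that is, $\kappa\ge1/(2-\epsilon)$. ∎

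### A.3 Proof of Corollary 2

Subtract the equation of the reference from (3). The difference $\tilde x-\tilde x_r$ solves (A.1) with $x_0$ replaced by $e(0)$. The forcing is $f=f_w$ in case (i), and
$$
f(k)=f_w(k)+\sum_{j>v}\big(\check A_jx_r(k-j+1)+\check B_ju_r(k-j)\big)
$$
in case (ii). In both cases $L\|f\|_\infty\le c_\gamma b_w+d$, and (A.5) gives the claim. ∎

## B Sums of the fractional coefficients

We verify the standard facts (1). Since $\sigma_0=1$, assume $a>0$. Let $p_j=\prod_{i=1}^j(1-a/i)$, with $p_0=1$. For $j\ge1$,
$$
c_j^a=-\frac aj\,p_{j-1}=p_j-p_{j-1}.
$$
The factors with $i>a$ lie in $(0,1)$, and $\sum_i a/i$ diverges. Hence $p_j$ tends monotonically to zero from $j=\lfloor a\rfloor$ on. Telescoping gives $\tau_a(v)=|p_v|$ for $v\ge\lfloor a\rfloor$.

For $0<a\le1$, it follows that $c_j^a\le0$ for $j\ge1$ and that $\sigma_a=1+a+\tau_a(1)=2$. The $c_j^a$ are the Taylor coefficients of $(1-t)^a$, so $\sigma_{a+b}\le\sigma_a\sigma_b$. Therefore $\sigma_a\le2^{\lceil a\rceil}\le2e^a$ for every $a>0$.
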